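# The Two-Armed-Bandit Problem With Finite Memory and Unknown Biases

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper solves the two-coin bandit problem with time-invariant $m$-state memory when the biases $p_0>p_1$ are unknown and the two labelings of the coins are equally likely. Randomization is allowed, and performance is the long-run proportion $r$ of tosses made with the better coin. A complete class theorem is proved. Every $m$-state automaton is dominated, at all $(p_0,p_1)$ simultaneously and up to an arbitrary $\epsilon$, by a member of an explicit one-parameter family of $m$-state chains. No value of the parameter can be omitted.

Let $q_h=1-p_h$ and $L_k=(p_0/p_1)^k(q_1/q_0)^{m-1-k}$. For every prior distribution on $(p_0,p_1)$, the optimal expected value of $r$ will be shown to be the maximum of $E\{L_k/(L_k+1)\}$ over $k=0,1,\dots,m-1$. Exactly $2m-1$ states are needed to match, within every $\epsilon$ and at all biases, what $m$ states achieve when the biases are known. For exponential families generated by a symmetric measure of bounded support, the same chains are complete to within one state on bounded parameter sets.

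## I. Introduction

Two coins have been labeled $A$ and $B$ at random. One has probability $p_0$ of heads and the other has probability $p_1<p_0$. A player with $m\ge2$ states of memory tosses one coin at each trial and would like to use the better one as often as possible. Under hypothesis $H_0$ the better coin is $A$, and under $H_1$ it is $B$.

More precisely, the coin $e_t\in\{A,B\}$, the outcome $Y_t\in\{H,T\}$, and the state $T_t\in\{1,\dots,m\}$ obey

$$e_t=e(T_{t-1}),\qquad T_t=f(T_{t-1},e_t,Y_t),\tag{1}$$

where $e$ and $f$ may be randomized but do not depend on $t$. Let $r_h$ be the expected long-run proportion of tosses of the better coin under $H_h$, and put

$$r(p_0,p_1)=\tfrac12(r_0+r_1).\tag{2}$$

For known biases, Cover and Hellman [1] showed that the least upper bound on $r$ is

$$\frac{l^{m-1}}{l^{m-1}+1},\qquad l=\max\{p_0/p_1,\;q_1/q_0\},\tag{3}$$

where $q_h=1-p_h$. They also observed that the designer needs only one fact about the biases. If $p_0+p_1<1$, the machine should count heads and ignore tails. If $p_0+p_1>1$, it should do the reverse.

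What can be done by a designer who is not told this fact? The machine sees infinitely many tosses, so it could try to discover which side of the line $p_0+p_1=1$ it is on. It could weigh several kinds of evidence, branch, reset itself, or treat the coins asymmetrically. We ask which functions $r(p_0,p_1)$ can be obtained by all such means together.

The answer is that none of these devices helps. Arrange the $m$ states in a row. Let some of the $m-1$ links respond only to heads, let the rest respond only to tails, and allow at most one link to respond to a mixture. These chains form a path from one Cover–Hellman machine to the other, and their limiting performance functions are exactly the undominated ones (Theorems 3 and 4). Under a prior distribution on $(p_0,p_1)$, even the mixed link is unnecessary (Theorem 5).

The reason is that the more informative face of a coin is the rarer one, whereas an automaton that mixes two kinds of evidence is governed by the commoner one. It does adapt to the biases, but in the wrong direction.

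## II. History of the Problem

Robbins posed the two-armed-bandit problem (TABP) in [2] and added a memory constraint in [3]. His biases were unknown, and his memory consisted of the last few trials. Isbell [4], Smith and Pyke [5], and Samuels [6] sought rules that improve on his for all biases at once. Tsetlin [7] measured memory by the number of states.

Hellman and Cover [8] found the optimal $m$-state test of two simple hypotheses, and in [1] they solved the corresponding TABP. The chain with two slowly emptying terminal states used in Section IV is theirs. The present question arises from Section V of [1].

The closest later work concerns worst cases and restricted classes of automata. Lakshmanan and Chandrasekaran bounded the performance of expedient automata in certain TABPs [9] and studied compound hypothesis tests [10]. Kolnogorov [11] treated a minimax formulation of the bandit problem for finite automata. We have not been able to consult the full texts of [9]–[11], and we claim no novelty for the minimax example of Section V or for the sufficiency of one extra bit of memory.

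Managoli and Prabhakaran [12] recently determined, to within one state, the minimax error in testing two convex sets of distributions when an adversary may change the distribution at every trial. Their machines use randomly weighted observations, as our mixed link does. In our problem the biases stay fixed, and the object to be determined is the whole function $r(p_0,p_1)$. We know of no earlier complete class theorem for this problem, and of no exact solution for a general prior on $(p_0,p_1)$.

The use of spanning trees to bound finite-memory procedures is due to Leighton and Rivest [13]. A survey of the field is given in [14].

## III. A Bound for Finite-State Machines

An automaton is specified by an initial distribution $\sigma$ on the states, the probabilities $\alpha_i$ of tossing $A$ in state $i$, and the probabilities $p_{ij}(e,y)$ of moving from $i$ to $j$ on observing $(e,y)$. Irreducibility is not assumed. Call the automaton *positive* if $0<\alpha_i<1$ and $p_{ij}(e,y)>0$ for all $i,j,e,y$.

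### Definitions

Let $n=m-1$ and $\Omega=\{(p_0,p_1):0\le p_1<p_0\le1\}$. Put

$$\Delta=p_0-p_1=q_1-q_0,\qquad w=1-p_0-p_1=q_0-p_1.$$

Let $\Omega_+$ and $\Omega_-$ be the sets of interior points of $\Omega$ with $w>0$ and $w<0$, respectively. For real $\lambda$ define

$$v(\lambda)=\lambda p_1+(1-\lambda)q_0=q_0-\lambda w,\qquad u(\lambda)=\lambda p_0+(1-\lambda)q_1=v(\lambda)+\Delta.\tag{4}$$

For $0\le\kappa\le n$, let $\lambda_i=\min\{1,\max\{0,\kappa-i+1\}\}$ for $i=1,\dots,n$, and define

$$U=\prod_{i=1}^n u(\lambda_i),\qquad V=\prod_{i=1}^n v(\lambda_i),\qquad L_\kappa=\frac UV,\qquad R_\kappa=\frac{U}{U+V}.\tag{5}$$

Thus, if $\kappa=j+\lambda$ with $j\in\{0,\dots,n-1\}$ and $0\le\lambda\le1$, then in the interior of $\Omega$

$$L_\kappa=C\left(1+\frac{\Delta}{v(\lambda)}\right),\qquad C=\left(\frac{p_0}{p_1}\right)^{j}\left(\frac{q_1}{q_0}\right)^{n-1-j}\ge1.\tag{6}$$

Since $U>0$, the function $R_\kappa$ is jointly continuous in $\kappa$ and $(p_0,p_1)\in\Omega$. By (4) and (6), it is strictly increasing in $\kappa$ on $\Omega_+$ and strictly decreasing in $\kappa$ on $\Omega_-$. The bound (3) equals $\max\{R_0,R_n\}$.

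A *form* will mean a nonzero homogeneous polynomial of degree $n$ in two variables with nonnegative coefficients. Write $\mathbf u=(p_0,q_1)$ and $\mathbf v=(p_1,q_0)$, so that $\mathbf u=\mathbf v+\Delta(1,1)$.

### Theorem 1

For every positive automaton there are forms $F$ and $G$ such that, throughout $\Omega$,

$$\frac{1-r_0}{r_0}\ge\frac{G(\mathbf v)}{F(\mathbf u)},\qquad \frac{1-r_1}{r_1}\ge\frac{F(\mathbf v)}{G(\mathbf u)}.\tag{7}$$

*Proof:* Define the linear functions

$$c_{ij}(x,y)=\big[\alpha_ip_{ij}(A,H)+(1-\alpha_i)p_{ij}(B,H)\big]x+\big[\alpha_ip_{ij}(A,T)+(1-\alpha_i)p_{ij}(B,T)\big]y.$$

Either coin shows heads with probability between $p_1$ and $p_0$, and tails with probability between $q_0$ and $q_1$. Hence the transition probabilities under $H_h$ satisfy

$$c_{ij}(\mathbf v)\le p^h_{ij}\le c_{ij}(\mathbf u),\qquad h=0,1.\tag{8}$$

The Markov chain tree theorem [13], [15] states that the stationary probability of state $k$ in an irreducible chain is proportional to

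$$W_k^h=\sum_{\tau}\prod_{(i,j)\in\tau}p^h_{ij},$$

where $\tau$ runs over the spanning trees on the states with all edges directed toward $k$. Each tree has $n$ edges. Replacing $p^h_{ij}$ by $c_{ij}(x,y)$ therefore gives a form $W_k$, and $W_k(\mathbf v)\le W_k^h\le W_k(\mathbf u)$ by (8).

The odds on tossing $A$ under $H_h$ are $\sum_k\alpha_kW_k^h\big/\sum_k(1-\alpha_k)W_k^h$. Thus (7) holds with $F=\sum_k\alpha_kW_k$ and $G=\sum_k(1-\alpha_k)W_k$. ∎

Two elementary inequalities will be needed. The second is the one that removes any advantage of treating the coins asymmetrically.

### Lemma

a) If $X,X'>0$, $L\ge1$, and $XX'\le L^2$, then

$$\frac1{1+X}+\frac1{1+X'}\ge\frac2{1+L}.$$

b) Let $c\ge1$, $C\ge1$, and $\Delta,v',v''>0$. Put $v^*=\big((2c-1)v'+v''\big)/2c$. Then

$$\frac{v''}{v''+cC(v'+\Delta)}+\frac{cv'}{cv'+C(v''+\Delta)}\ \ge\ \frac{2v^*}{v^*+C(v^*+\Delta)}.\tag{9}$$

*Proof:* In a) we may increase $X$ until $XX'=L^2$. The left side is then $(2+s)/(1+L^2+s)$, where $s=X+X'\ge2L$. This expression is nondecreasing in $s$ and equals $2/(1+L)$ at $s=2L$.

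For b), let $S=cv'+v''$. The Cauchy–Schwarz inequality, in the form $\sum a_i/z_i\ge(\sum a_i)^2/\sum a_iz_i$, shows that the left side of (9) is at least

$$\frac{S^2}{S^2+2(C-1)cv'v''+cC\Delta(v'+v'')}.$$

Now $4cv'v''\le S^2$, and

$$S^2\ge(v'+v'')(2S-v'-v'')=2cv^*(v'+v'').$$

The denominator is therefore at most $S^2\big[(1+C)/2+C\Delta/(2v^*)\big]$, which gives (9). ∎

### Theorem 2

For any forms $F$ and $G$ there is a $\kappa\in[0,n]$ such that, throughout $\Omega$,

$$D:=\frac12\left[\frac{G(\mathbf v)}{G(\mathbf v)+F(\mathbf u)}+\frac{F(\mathbf v)}{F(\mathbf v)+G(\mathbf u)}\right]\ \ge\ 1-R_\kappa.\tag{10}$$

*Proof:* Let $K_+$ be the set of $\kappa\in[0,n]$ for which (10) holds on all of $\Omega_+$, and define $K_-$ likewise. Both sets are closed.

On $\Omega_+$ we have $p_0/p_1>q_1/q_0$. Comparing monomials shows that $F(\mathbf u)/F(\mathbf v)$ and $G(\mathbf u)/G(\mathbf v)$ are at most $L_n$ there. Part a) of the Lemma then gives $n\in K_+$. In the same way, $0\in K_-$.

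We shall show that $K_+\cup K_-=[0,n]$. Since an interval is connected, some $\kappa$ then lies in both sets. For this $\kappa$, (10) holds on the dense set $\Omega_+\cup\Omega_-$, and hence on $\Omega$ by continuity.

Suppose instead that (10) fails, for one and the same $\kappa$, at a point $P_+\in\Omega_+$ and at a point $P_-\in\Omega_-$. Write $\kappa=j+\lambda$ as in (6), and let $M(x,y)=x^jy^{n-1-j}$.

The function $F/M$ is a nonnegative combination of terms $y(x/y)^k$ with $k$ an integer. For every integer $k$, the function $s^k$ is convex on $s>0$. Thus $F/M$ is convex and homogeneous of degree one on the open positive quadrant, and so it is subadditive there.

Let $\mathbf v_\pm,\mathbf u_\pm$ be the vectors belonging to $P_\pm$. The vectors $\mathbf v_+$ and $\mathbf v_-$ lie on opposite sides of the diagonal. They are therefore linearly independent, and $(1,1)$ is a positive combination of them. Since $\mathbf u=\mathbf v+\Delta(1,1)$, both $\mathbf u_+$ and $\mathbf u_-$ are positive combinations of them as well.

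Let $\hat F$ be the linear function that agrees with $F/M$ at $\mathbf v_+$ and $\mathbf v_-$. Then $\hat F(1,1)>0$, and subadditivity gives $F/M\le\hat F$ at $\mathbf u_+$ and $\mathbf u_-$. Construct $\hat G$ from $G$ in the same way. We may write

$$\hat F=a\big(\lambda'x+(1-\lambda')y\big),\qquad \hat G=b\big(\lambda''x+(1-\lambda'')y\big),$$

with $a,b>0$ and with real $\lambda',\lambda''$, not necessarily in $[0,1]$. Because $D$ is symmetric in $F$ and $G$, we may assume $c=a/b\ge1$.

Consider either of the two points $P_\pm$, and put $v'=v(\lambda')$ and $v''=v(\lambda'')$. Since $M(\mathbf u)=C\,M(\mathbf v)$,

$$F(\mathbf v)=a\,v'M(\mathbf v),\qquad F(\mathbf u)\le a\,C(v'+\Delta)M(\mathbf v).$$

The same relations hold for $G$ with $b$ and $v''$. In particular, $v'$ and $v''$ are positive, and $2D$ is at least the left side of (9). Hence

$$D\ge\frac{v(\lambda^*)}{v(\lambda^*)+C\,(v(\lambda^*)+\Delta)},\qquad \lambda^*=\frac{(2c-1)\lambda'+\lambda''}{2c},\tag{11}$$

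where $v(\lambda^*)>0$. The number $\lambda^*$ is the same at both points.

By (6), $1-R_\kappa$ is the same increasing function of $v$ as in (11), evaluated at $v(\lambda)$. Failure of (10) therefore forces $v(\lambda^*)<v(\lambda)$, that is,

$$(\lambda^*-\lambda)\,w>0.$$

This cannot hold at both $P_+$ and $P_-$, since $w$ has opposite signs at these points. ∎

### Definition

For $c>0$ let $\phi_c(r)=cr/(cr+1-r)$. This map multiplies the odds $r/(1-r)$ by $c$.

### Theorem 3

For every $m$-state automaton there is a single $\kappa\in[0,m-1]$ such that

$$r(p_0,p_1)\le R_\kappa(p_0,p_1)\qquad\text{for all }(p_0,p_1)\in\Omega.\tag{12}$$

More generally, for every automaton and every $c>0$ there is a $\kappa$ such that

$$\tfrac12\big[\phi_c(r_0)+\phi_{1/c}(r_1)\big]\le R_\kappa\qquad\text{on }\Omega.\tag{13}$$

### Remark

The bound (3) allows $\kappa$ to depend on the biases, and the content of (12) is that it cannot. In particular, the performance at one point of $\Omega_+$ limits the performance at every point of $\Omega_-$.

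### Example

Let $m=3$, and consider the pairs $(0.2,0.1)$ and $(0.9,0.8)$. For each pair separately, (3) gives $4/5$. Automata that approach $4/5$ at the first pair have $\kappa\to2$, and so in the limit they achieve at most $81/145\approx0.56$ at the second. No three-state automaton exceeds $R_1=9/13\approx0.69$ at both pairs.

*Proof:* It suffices to prove (13), since (12) is the case $c=1$. For a positive automaton, (7) gives

$$1-\phi_c(r_0)\ge\frac{G(\mathbf v)}{G(\mathbf v)+cF(\mathbf u)},\qquad 1-\phi_{1/c}(r_1)\ge\frac{cF(\mathbf v)}{cF(\mathbf v)+G(\mathbf u)}.$$

Theorem 2, applied to $cF$ and $G$, yields (13).

Next observe that property (13) is preserved under pointwise limits of sequences of pairs $(r_0,r_1)$. Indeed, the corresponding values of $\kappa$ have a convergent subsequence, and $R_\kappa$ is continuous in $\kappa$.

Now take an arbitrary automaton, with transition matrix $P^h$ under $H_h$. For $0<\eta<1$, replace $p_{ij}(e,y)$ by $(1-\eta)p_{ij}(e,y)+\eta\sigma_j$. The new automaton has the unique stationary distribution

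$$\eta\,\sigma\big(I-(1-\eta)P^h\big)^{-1}.\tag{14}$$

For fixed $\eta$, this is continuous in $\sigma$ and the $\alpha_i$. Perturbing these so that $\sigma_j>0$ and $0<\alpha_i<1$ makes the new automaton positive. Hence the new automaton satisfies (13) even without the perturbation.

As $\eta\to0$, the Abel mean (14) tends to the Cesàro limit of $\sigma(P^h)^t$, which determines $r_h$ for the original automaton. Thus the original automaton satisfies (13). ∎

## IV. An $\epsilon$-Complete Class of Automata

It will now be shown that each $R_\kappa$ can be approached uniformly on $\Omega$.

Place the states in a row, and give the link between $i$ and $i+1$ the weight $\lambda_i$ used in (5). Call it a *heads link* if $\lambda_i=1$ and a *tails link* if $\lambda_i=0$. At most one link is neither. Fix $0<\delta\le\frac12$ and set

$$\alpha_1=\delta,\qquad \alpha_m=1-\delta,\qquad \alpha_i=\tfrac12\quad(1<i<m).$$

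Let $\beta_i=\min\{\alpha_i,1-\alpha_i\}$. In state $i$, a toss of coin $e$ is *retained* with probability $\beta_i/\Pr\{e\mid i\}$ and is otherwise ignored. Each coin is thus tossed and retained with probability $\beta_i$. A retained observation acts as follows.

| Observation | Move | Probability of the move |
|---|---|---|
| $(A,H)$ | $i\to i+1$ | $\lambda_i$ |
| $(B,T)$ | $i\to i+1$ | $1-\lambda_i$ |
| $(B,H)$ | $i\to i-1$ | $\lambda_{i-1}$ |
| $(A,T)$ | $i\to i-1$ | $1-\lambda_{i-1}$ |

In all other cases, including moves that would leave the row, the state is unchanged. Denote this automaton by $\mathcal M_\kappa(\delta)$.

### Theorem 4

The automaton $\mathcal M_\kappa(\delta)$ satisfies

$$|r_h-R_\kappa|\le2m\delta\qquad\text{on }\Omega,\quad h=0,1.\tag{15}$$

Among all pointwise limits of performance functions $r$ of $m$-state automata, the undominated ones are exactly the functions $R_\kappa$, $0\le\kappa\le m-1$.

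*Proof:* Write $u_i=u(\lambda_i)$ and $v_i=v(\lambda_i)$. Under $H_0$, link $i$ is crossed upward with probability $\beta_iu_i$ and downward with probability $\beta_{i+1}v_i$. Since all $u_i>0$, the stationary distribution is unique. Balancing the flow across each link gives

$$\mu_i^0\ \propto\ \frac{\delta}{\beta_i}\prod_{k<i}u_k\prod_{k\ge i}v_k.\tag{16}$$

The right side is $V$ for $i=1$ and $U$ for $i=m$. For the other states it is at most $2\delta U$, because $v_k\le u_k$.

The interior states therefore have total probability at most $2(m-2)\delta$. Conditional on being in a terminal state, the automaton is in state $m$ with probability $R_\kappa$. It tosses $A$ with probability $1-\delta$ in state $m$ and with probability $\delta$ in state 1. This proves (15) for $h=0$. Under $H_1$ the $u_k$ and $v_k$ are exchanged, and the same argument applies.

By Theorem 3 and the observation on limits in its proof, every pointwise limit of performance functions lies below some $R_\kappa$. By (15), each $R_\kappa$ is such a limit. Finally, if $\kappa<\kappa'$, then $R_\kappa<R_{\kappa'}$ on $\Omega_+$ and $R_\kappa>R_{\kappa'}$ on $\Omega_-$, so neither dominates the other. ∎

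### Remark

The order of the links does not affect $U$ or $V$. If $\kappa$ is an integer and $\kappa\ge2$, heads links may be placed at both ends, and the transitions are then deterministic. A terminal tails link is triggered by the very coin that the terminal state favors. This is why the construction in general puts randomization into the transitions as well as into the choice of coin.

### Corollary

The following holds if and only if $m'\ge2m-1$: for every $\epsilon>0$, some $m'$-state automaton comes within $\epsilon$ of the $m$-state bound (3), or exceeds it, at every point of $\Omega$.

*Proof:* With $2n$ links and $\kappa=n$ we have $L_\kappa=(p_0/p_1)^n(q_1/q_0)^n\ge l^n$, so Theorem 4 gives sufficiency.

Conversely, let $n'=m'-1$. Theorem 3 and passage to the limit give a $\kappa\in[0,n']$ for which the $n'$-link function $L_\kappa$ is at least $l^n$ on $\Omega$. Along $(p_0,p_1)=(2t,t)$ with $t\to0$, we have $l=2$ and $L_\kappa\to2^{\lfloor\kappa\rfloor}$. Along $(q_1,q_0)=(2t,t)$, we have $l=2$ and $L_\kappa\to2^{n'-\lceil\kappa\rceil}$. Hence $\lfloor\kappa\rfloor\ge n$ and $n'-\lceil\kappa\rceil\ge n$, and so $n'\ge2n$. ∎

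## V. Prior Distributions and Composite Hypotheses

Let the biases first be drawn from a prior distribution $\Pi$ on $\Omega$, the labels then being assigned at random. This includes every exchangeable prior on the biases $(p_A,p_B)$ of the labeled coins, apart from the event $p_A=p_B$, on which the choice of coin is immaterial.

### Theorem 5

For every finite measure $\Pi$ on $\Omega$, the supremum of $\int r\,d\Pi$ over all $m$-state automata is

$$r^*=\max_{k\in\{0,1,\dots,m-1\}}\int\frac{p_0^k\,q_1^{m-1-k}}{p_0^k\,q_1^{m-1-k}+p_1^k\,q_0^{m-1-k}}\,d\Pi.\tag{17}$$

It is approached by $\mathcal M_k(\delta)$ as $\delta\to0$. The integral is concave in the integer $k$, and each $k$ is the unique maximizer for some prior concentrated on two pairs of biases.

*Proof:* By Theorems 3 and 4, the supremum is $\max_\kappa\int R_\kappa\,d\Pi$. For $\kappa=j+\lambda$, (6) gives

$$1-R_\kappa=\frac{v(\lambda)}{(1+C)\,v(\lambda)+C\Delta}.$$

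This is concave in $v(\lambda)$, which is affine in $\lambda$. Hence $R_\kappa$ is convex in $\kappa$ on each interval $[j,j+1]$, and the maximum occurs at an integer.

For integer $k$, $\ln L_k$ is positive and affine in $k$, and $z\mapsto1/(1+e^{-z})$ is strictly concave for $z>0$. Thus $R_0,\dots,R_n$ is a concave sequence, strictly so on $\Omega_+\cup\Omega_-$. Both the convexity and the concavity extend to the boundary of $\Omega$ by continuity.

Finally, fix $P_\pm\in\Omega_\pm$. By strict concavity, the positive ratios

$$\frac{R_{k+1}(P_+)-R_k(P_+)}{R_k(P_-)-R_{k+1}(P_-)},\qquad k=0,\dots,n-1,$$

are strictly decreasing. Placing $\Pi(P_-)/\Pi(P_+)$ between two consecutive ratios, or beyond the first or last, makes any prescribed $k$ the unique maximizer. ∎

The expected long-run proportion of heads is $p_1+\Delta r$. To maximize it, apply Theorem 5 to the measure $\Delta\,d\Pi$.

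### Example

Let $p_A$ and $p_B$ be independent and uniform. The substitution $(p_0,p_1)\mapsto(q_1,q_0)$ preserves the prior and exchanges $k$ with $n-k$. By concavity, $k=\lfloor n/2\rfloor$ is optimal. For $m=3$, integration gives $r^*=\frac32-\ln2\approx0.807$, while either Cover–Hellman machine gives $\pi/4\approx0.785$.

The symmetry of the labels cannot be dropped from Theorem 5. If $(p_A,p_B)$ is equally likely to be $(\frac34,\frac12)$ or $(\frac14,\frac12)$, Section VI of [1] gives the optimum $3^n/(3^n+1)$, whereas $L_\kappa\le2^n$ at both points. For continuous densities, however, asymmetry has no first-order effect.

### Theorem 6

Let $(p_A,p_B)$ have a density $g$, continuous on the closed unit square and not necessarily symmetric. Let $r_m^*$ be the supremum, over $m$-state automata, of the expected long-run proportion of tosses of the better coin. Then

$$\lim_{m\to\infty}m(1-r_m^*)=2\ln2\ \min_{0\le\theta\le1}I(\theta),\qquad I(\theta)=\int_0^1\frac{g(p,p)\,p(1-p)}{\theta(1-p)+(1-\theta)p}\,dp.\tag{18}$$

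The chains $\mathcal M_k(\delta)$ attain this limit when $k/m$ tends to a minimizing $\theta$ and $\delta=o(m^{-2})$.

*Proof:* On $\Omega$, let $g_-$ and $g_+$ be the smaller and the larger of $g(p_0,p_1)$ and $g(p_1,p_0)$. The expected proportion of wrong tosses is

$$\iint_\Omega\big[g(p_0,p_1)(1-r_0)+g(p_1,p_0)(1-r_1)\big]\,dp_0\,dp_1.$$

Theorem 5, applied to the measures with densities $2g_-$ and $2g_+$, gives

$$\min_k\iint_\Omega\frac{2g_-}{1+L_k}\ \le\ 1-r_m^*\ \le\ \min_k\iint_\Omega\frac{2g_+}{1+L_k}.\tag{19}$$

Substitute $p_1=p$ and $p_0=p+z/n$, and let $k/n\to\theta$. Then

$$\ln L_k\to z\left(\frac\theta p+\frac{1-\theta}{1-p}\right).$$

Moreover $\ln L_k\ge z$, since $\ln(p_0/p_1)\ge\Delta$ and $\ln(q_1/q_0)\ge\Delta$. By dominated convergence and the formula $\int_0^\infty dz/(1+e^{cz})=(\ln2)/c$, each integral in (19), multiplied by $n$, tends to $2\ln2\,I(\theta)$.

Every $\theta$ is a limit of values $k/n$, and every sequence of such values has a convergent subsequence. This proves (18). The last assertion follows from (15). ∎

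For the uniform prior, the limit (18) is $\frac23\ln2$. The same calculation gives $\frac12\ln2$ for a designer who is told the sign of $w$, and $\ln2$ for one who commits to either Cover–Hellman machine.

Now suppose that there is no prior, and that the biases are known only to lie in a nonempty set $S\subseteq\Omega$. Call $(a_0,a_1)\in(0,1)^2$ *attainable* if, for every $\epsilon>0$, some $m$-state automaton has $r_0\ge a_0-\epsilon$ and $r_1\ge a_1-\epsilon$ throughout $S$. Define

$$L(S)=\max_{0\le\kappa\le m-1}\ \inf_S L_\kappa.$$

The maximum exists because $\inf_SR_\kappa$ is upper semicontinuous in $\kappa$. The next theorem extends the operating characteristic of [1] to every such $S$.

### Theorem 7

The pair $(a_0,a_1)$ is attainable if and only if

$$a_0a_1\le L(S)^2(1-a_0)(1-a_1).\tag{20}$$

*Proof:* Let $Z$ be the geometric mean of $a_0/(1-a_0)$ and $a_1/(1-a_1)$, so that (20) reads $Z\le L(S)$. Choose $c$ with $\phi_c(a_0)=\phi_{1/c}(a_1)=Z/(1+Z)$.

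If an automaton has $r_0\ge a_0$ and $r_1\ge a_1$ on $S$, then (13) gives a $\kappa$ with $L_\kappa\ge Z$ on $S$. Applying this to $a_0-\epsilon$ and $a_1-\epsilon$ and letting $\epsilon\to0$ proves necessity.

For sufficiency, take the $\kappa$ that achieves $L(S)$, and modify $\mathcal M_\kappa(\delta)$ by setting $\beta_m=1-\alpha_m=c\delta$. By (16) and its counterpart under $H_1$, we have $r_0\to\phi_{1/c}(R_\kappa)$ and $r_1\to\phi_c(R_\kappa)$ uniformly as $\delta\to0$. On $S$ these limits are at least $a_0$ and $a_1$. ∎

### Example

Let $S=\{p_0-p_1\ge d\}$, with $0<d<1$. On the line $w=0$, every $L_\kappa$ equals $\big((1+\Delta)/(1-\Delta)\big)^n$. Since $\ln(1+\Delta/v)$ is convex in $v$ and $v(\frac12)=(1-\Delta)/2$, the function $L_{n/2}$ is at least this large everywhere. Thus

$$L(S)=\left(\frac{1+d}{1-d}\right)^{m-1},$$

and $\kappa=n/2$ is minimax for all $d$ at once. For even $m$ this choice uses the mixed link.

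## VI. Generalization to Many-Sided Coins

Let $\nu$ be a finite measure on $[-1,1]$, symmetric about 0, with $\pm1$ in its support. Let $\mathcal P_\theta$ have density $e^{\theta z-\psi(\theta)}$ with respect to $\nu$. The two experiments now have distributions $\mathcal P_{\theta_0}$ and $\mathcal P_{\theta_1}$, where $\theta_0>\theta_1$ are unknown, and $r$ measures the use of the first.

After rescaling, this covers binomial counts and normal distributions of known variance truncated to a fixed interval. The function $\psi$ is even and strictly convex, and $|\psi'|<1$. The extreme log likelihood ratios

$$a=\theta_0-\theta_1-\psi(\theta_0)+\psi(\theta_1),\qquad b=\theta_0-\theta_1+\psi(\theta_0)-\psi(\theta_1)$$

are therefore positive.

### Theorem 8

For every $m$-state automaton there is a $\kappa\in[0,m-1]$ such that, for all $\theta_0>\theta_1$,

$$r\le\frac{1}{1+e^{-\kappa a-(m-1-\kappa)b}}.\tag{21}$$

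For integer $\kappa$, the bound is approached by $m$-state chains, uniformly on bounded sets of $(\theta_0,\theta_1)$. On any such set, every $m$-state automaton is dominated, up to an arbitrary $\epsilon$, by a chain of heads links and tails links with at most $m+1$ states.

*Proof:* Put $\chi(\theta)=e^{\theta-\psi(\theta)}$, an increasing function, and redefine

$$\mathbf u=\big(\chi(\theta_0),\chi(-\theta_1)\big),\qquad \mathbf v=\big(\chi(\theta_1),\chi(-\theta_0)\big).$$

With $\tau=(1+z)/2$, the density of $\mathcal P_\theta$ at $z$ is $\chi(\theta)^\tau\chi(-\theta)^{1-\tau}$. For $\theta=\theta_0$ and $\theta=\theta_1$, this lies between the values of $x^\tau y^{1-\tau}$ at $\mathbf v$ and at $\mathbf u$.

For a positive automaton, the proof of Theorem 1 thus yields (7), where $F$ and $G$ are now integrals of $x^\xi y^{n-\xi}$ against nonzero finite measures on $0\le\xi\le n$. By Hölder's inequality,

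$$\Gamma(s)=\ln\big[F(e^s,1)\,G(e^s,1)\big]$$

is convex. Define $\kappa\in[0,n]$ by $\Gamma'(0)=2\kappa$. From (7),

$$\ln\frac{r_0r_1}{(1-r_0)(1-r_1)}\le2nb+\Gamma(s)-\Gamma(s'),\tag{22}$$

where

$$s=\ln\frac{\chi(\theta_0)}{\chi(-\theta_1)},\qquad s'=\ln\frac{\chi(\theta_1)}{\chi(-\theta_0)},\qquad s-s'=a-b=2\big[\psi(\theta_1)-\psi(\theta_0)\big].$$

If $\theta_0+\theta_1\le0$, then $s'\le s\le0$. If $\theta_0+\theta_1\ge0$, then $0\le s\le s'$. In either case, convexity gives $\Gamma(s)-\Gamma(s')\le2\kappa(a-b)$. Part a) of the Lemma turns (22) into (21). The passage to arbitrary automata is the same as in Theorem 3.

For achievability, fix $0<\eta<1$. Treat $z\ge1-\eta$ as heads and $z\le-1+\eta$ as tails, and ignore all other outcomes. The ratio $u_i/v_i$ is then at least $e^{a-\eta(\theta_0-\theta_1)}$ for a heads link and at least $e^{b-\eta(\theta_0-\theta_1)}$ for a tails link. On a bounded parameter set, both ratios exceed 1 when $\eta$ is small, so the calculation following (16) applies. Now let $\eta,\delta\to0$.

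For nonintegral $\kappa$, use $\lceil\kappa\rceil$ heads links and $\lceil n-\kappa\rceil$ tails links, which is $n+1$ links in all. ∎

### Remark

Some assumption on the family is necessary. Consider outcomes (heads, tails, blank) and the two pairs

$$\mathcal P_0=(\tfrac12,0,\tfrac12),\ \mathcal P_1=(\tfrac14,0,\tfrac34)\qquad\text{and}\qquad \mathcal P_0=(0,\tfrac14,\tfrac34),\ \mathcal P_1=(0,\tfrac12,\tfrac12).$$

Heads is the most informative outcome for the first pair and tails for the second, with $l=2$ in both cases. A chain with all $\lambda_i=\frac12$ is $\epsilon$-optimal for both pairs. Ignorance costs nothing here, because the informative face is the commoner of the two.

## VII. Conclusions

For two coins with equally likely labelings, the solution has the following properties.

1) There is no uniformly best $m$-state automaton. The undominated limiting performances form a path whose ends are the two solutions of Cover and Hellman.

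2) Nothing is gained by trying to learn which of those two solutions is appropriate. Branching, resetting, and asymmetric treatment of the coins are equally useless.

3) The prior on the biases affects the optimal design only through one integer, the number of heads links. The two machines of [1] are replaced by $m$, and each of these is needed.

4) Matching the informed designer at all biases requires exactly $2m-1$ states in place of $m$. Under the uniform prior with large $m$, ignorance increases the proportion of wrong tosses only by the factor $4/3$.

5) The exact optimum for a general nonexchangeable prior at finite $m$ remains open, as does the complete class for three or more coins.
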